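# Sharp Generalization Rates for Non-Convex Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) is run on a training sample but judged on the population risk. For smooth non-convex losses and sampling with replacement, the known high-probability bound on its average squared population gradient is $\widetilde{\mathcal O}(\sqrt{d/n})$, where $n$ is the sample size and $d$ the dimension. We show that the true worst-case rate, up to logarithms, is

$$\min\{d/n,\;d^{1/3}n^{-2/3},\;n^{-2/5}\}.$$

First, we prove this upper bound with high probability under sub-Weibull noise, without bounded gradients. Second, we prove a matching lower bound in every dimension, for every momentum parameter and for stepsizes $ct^{-a}$ with any $c>0$ and $0\le a\le 1/2$. Third, when the population risk satisfies the Polyak–Łojasiewicz condition and has minimum $F^*$, we obtain excess risk $\widetilde{\mathcal O}(F^*/n+1/n^2)$ after $\mathcal O(n)$ iterations. This holds in any dimension and needs no curvature condition on the empirical risk.

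## 1 Introduction

Adding the heavy-ball term of Polyak (1964) to stochastic gradient descent (SGD) gives one of the standard methods for training non-convex models. Its theory has two parts. *Convergence bounds* describe progress on the training sample, and *generalization bounds* describe progress on the distribution that produced it.

On the convergence side, the picture is largely settled. The average squared empirical gradient is $\widetilde{\mathcal O}(T^{-1/2})$ after $T$ iterations, with high probability. Li & Orabona (2020) prove this for SGDM with sub-Gaussian noise, and Madden et al. (2024) for SGD with sub-Weibull noise. The paper *High Probability Bounds for Non-Convex Stochastic Optimization with Momentum*, cited below as HPB, proves it for SGDM with sub-Weibull noise. For SGD, the exponent cannot be improved (Drori & Shamir, 2020).

On the generalization side, much less is known. Theorem 3.3 of HPB stops SGDM at $T\asymp n/d$ and bounds the average squared population gradient by $\widetilde{\mathcal O}(\sqrt{d/n})$. The same rate appears for SGD (Lei & Tang, 2021; Li & Liu, 2022) and for Nesterov's method (Li et al., 2021). These results use uniform convergence of gradients, as does the recent heavy-tailed analysis of Tong et al. (2026). The rate is vacuous when $d\ge n$. A stability argument of Lei (2023) gives SGD an expected gradient norm of order $n^{-1/6}$ for Lipschitz losses in any dimension, which is $n^{-1/3}$ on the squared scale. For convex losses, the stability of SGDM is treated by Lei et al. (2026).

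We show that neither $\sqrt{d/n}$ nor $n^{-1/3}$ is the right rate. Our contributions are as follows.

- For the algorithm and stepsizes of HPB, under a subset of its assumptions, we prove the high-probability rate $\widetilde{\mathcal O}(\min\{d/n,d^{1/3}n^{-2/3},n^{-2/5}\})$. This is at most the square of the earlier rate, and it tends to zero whatever the dimension.
- We construct smooth losses on which this rate is attained. The lower bound covers every momentum parameter, including plain SGD. It implies that sampling with replacement is polynomially worse than a single pass once $d$ is polynomially larger than $\sqrt n$.
- Under the Polyak–Łojasiewicz (PL) condition, we obtain the rate $\widetilde{\mathcal O}(F^*/n+1/n^2)$ of Theorem 3.9 of HPB with $\mathcal O(n)$ iterations instead of $n^2$. We also remove its requirement $n\gtrsim d$, its empirical PL condition and its Bernstein condition.

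Section 2 gives the setting, Section 3 the results, and Section 4 concludes. Appendix A tabulates the rates. Appendices B and C contain the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss and let $S=(z_1,\dots,z_n)$, $n\ge2$, be an i.i.d. sample. The population and empirical risks are

$$F(\mathbf x)=\mathbb E_z f(\mathbf x;z)<\infty,\qquad F_S(\mathbf x)=\frac1n\sum_{i=1}^nf(\mathbf x;z_i),$$

and $F^*=\inf F$.

> **Algorithm 1 (SGDM).** Fix deterministic stepsizes $\eta_t>0$ and $\gamma\in[0,1)$. Start from $\mathbf x_1=\mathbf m_0=\mathbf 0$. For $t=1,\dots,T$:
> 1. draw $j_t$ uniformly from $\{1,\dots,n\}$, independently of everything else;
> 2. set $\mathbf g_t=\nabla f(\mathbf x_t;z_{j_t})$ and $\mathbf m_t=\gamma\mathbf m_{t-1}+\eta_t\mathbf g_t$;
> 3. set $\mathbf x_{t+1}=\mathbf x_t-\mathbf m_t$.

As in HPB, performance in the general case is measured by

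$$\mathcal G_T=\frac1T\sum_{t=1}^T\|\nabla F(\mathbf x_t)\|^2.$$

Our bounds involve

$$\Psi=\frac{\min\{T,n\}\,\min\{d,T,n\}}{n^2},\qquad \mathcal R=\min\Big\{\frac dn,\;\frac{d^{1/3}}{n^{2/3}},\;\frac1{n^{2/5}}\Big\}.$$

For $\delta\in(0,1/2)$, put $\ell=\log(nT/\delta)$. Constants in $\mathcal O(\cdot)$ may depend on $\gamma$, the stepsize constants and the constants in the assumptions. They never depend on $n,d,T,\delta$ or $F^*$. The notation $\widetilde{\mathcal O}(\cdot)$ also hides powers of $\ell$.

### 2.2 Assumptions

**Assumption 2.1.** Each $f(\cdot;z)$ has an $L$-Lipschitz gradient and $\|\nabla f(\mathbf 0;z)\|\le B$. Moreover, $F_S(\mathbf 0)-\inf F_S\le\Delta$ almost surely.

**Assumption 2.2.** There are $K>0$ and $\theta\ge1/2$ such that, almost surely, for every $t\le T$,

$$\frac1n\sum_{i=1}^n\exp\Big[\big(\|\nabla f(\mathbf x_t;z_i)-\nabla F_S(\mathbf x_t)\|/K\big)^{1/\theta}\Big]\le2.$$

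**Remark 2.3.** These are the smoothness and noise conditions of HPB (its Assumptions 2.1 and 2.9). We have named $B$ and $\Delta$, which HPB absorbs into its constants. The noise is constrained only along the trajectory. For $\theta>1/2$, HPB also requires $\eta_t\|\nabla F_S(\mathbf x_t)\|$ to be bounded (its Assumption 2.5), which we do not need.

The last assumption is used only in Section 3.2.

**Assumption 2.4.** The population risk is PL with parameter $2\mu$, that is, $\|\nabla F(\mathbf x)\|^2\ge4\mu(F(\mathbf x)-F^*)$ for all $\mathbf x\in\mathbb R^d$.

## 3 Main Results

### 3.1 Learning Bounds in the General Non-convex Case

#### 3.1.1 Generalization Bounds

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and run Algorithm 1 with $\eta_t=ct^{-1/2}$, where $c\le(1-\gamma)^2/(8L)$.*

*(1) If $T<n$ or $T\le(n/d)^2$, then with probability at least $1-\delta$,*

$$\mathcal G_T=\mathcal O\Big(\big(T^{-1/2}+\Psi\big)\,\ell^{2\theta+3}\Big).$$

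*(2) If $\|\nabla f(\mathbf x;z)-\nabla f(\mathbf x;z')\|\le K$ for all $\mathbf x,z,z'$, the same bound holds for every $T$.*

*(3) The choice $T=\lfloor\mathcal R^{-2}\rfloor$ satisfies the condition of (1) and gives, with probability at least $1-\delta$,*

$$\mathcal G_T=\mathcal O\big(\mathcal R\,\ell^{2\theta+3}\big).$$

**Remark 3.2.** The stepsize range contains that of HPB. Part (3) has three regimes.

| Dimension | Horizon $T$ | Rate |
|---|---|---|
| $d\le n^{1/2}$ | $(n/d)^2$ | $d/n$ |
| $n^{1/2}\le d\le n^{4/5}$ | $n^{4/3}d^{-2/3}$ | $d^{1/3}n^{-2/3}$ |
| $d\ge n^{4/5}$ | $n^{4/5}$ | $n^{-2/5}$ |

The horizon $n/d$ of HPB is therefore too short. Also, for $T\le n^{4/5}$, the $\widetilde{\mathcal O}(T^{-1/2})$ bound that Theorem 3.1 of HPB gives for the empirical gradient holds for the population gradient, in every dimension.

The proof separates the examples that have been drawn from those that have not. The independence of undrawn examples is also the basis of Lei (2023), following Hardt et al. (2016). It yields a gradient gap of $\sqrt{T/n}$ there, against $\widetilde{\mathcal O}(T/n+n^{-1/2})$ here. For drawn examples we use a covering argument in the manner of Mei et al. (2018). When the noise is controlled at every point, that argument alone gives the branch $d/n$.

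#### 3.1.2 Lower Bounds

Call a learning problem *standard* if $f\ge0$ is $1$-smooth, $f(\mathbf 0;z)\le1$, and $\|\nabla f(\mathbf x;z)-\nabla f(\mathbf x;z')\|\le1$ for all $\mathbf x,z,z'$. Such a problem satisfies the hypotheses of Theorem 3.1(2) with $\theta=1/2$ and absolute constants.

Call a stepsize schedule *regular* if it is non-increasing and $\sum_{t\le T}\eta_t\le2T\eta_T$. This includes $\eta_t=ct^{-a}$ for $0\le a\le1/2$ and any $c>0$, which may depend on $n,d,T$.

**Theorem 3.3.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $n,T\ge2$, $d\ge1$, $\gamma\in[0,1)$ and every regular schedule, there is a standard problem on $\mathbb R^d$ such that, with probability at least $c_0$,*

$$\mathcal G_T\ge c_0\Big(T^{-1/2}+\min\{\Psi,(\log T)^{-2}\}\Big).$$

*If $T\eta_T\ge C_0\log^2T$, the minimum may be replaced by $\Psi$. For every $T\le\exp(n^{1/5})$, the right-hand side is at least $c_0\mathcal R$.*

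**Remark 3.4.** Theorem 3.1 is thus tight up to logarithms at each horizon, and tuning $c$, $a$ or $\gamma$ does not improve the rate $\mathcal R$.

The lower bound is specific to Algorithm 1. A single pass over the data attains $\widetilde{\mathcal O}(n^{-1/2})$ in any dimension (Li & Orabona, 2020), and variance reduction attains $n^{-2/3}$ (Fang et al., 2018). Sampling with replacement therefore has a polynomial cost in high dimension. For convex losses, by contrast, it attains the optimal population rate (Koren et al., 2022).

Storing the sample in the iterate and steering towards one of exponentially many separated directions is an idea from non-smooth convex lower bounds (Feldman, 2016; Schliserman et al., 2024; Vansover-Hager et al., 2025). Smoothness is the obstacle here, since a small stored signal can change the gradient only slightly. We overcome it with a deterministic clock that schedules tiny forces, and a radial instability that amplifies the stored signal without changing its direction.

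### 3.2 Learning Bounds with Polyak–Łojasiewicz Condition

Under the PL condition the iterates settle down. A revisited example then has nearly the same gradient as at its first visit, and the dimension disappears from the bound.

**Theorem 3.5.** *Suppose Assumptions 2.1, 2.2 and 2.4 hold. There are $t_0\ge3$ and $c_1\in(0,1)$, depending only on $L,\mu,\gamma$, with the following property. Run Algorithm 1 with $\eta_t=1/(\mu(t+t_0))$ and $T+t_0+1\le c_1n$. Then, with probability at least $1-\delta$,*

$$F(\mathbf x_{T+1})-F^*=\mathcal O\Big(\frac{F^*\ell}{T}+\frac{\ell^{2\theta+5}}{T^2}\Big).$$

*In particular, $T\asymp n$ gives $\widetilde{\mathcal O}(F^*/n+1/n^2)$, which is $\widetilde{\mathcal O}(1/n^2)$ when $F^*=\mathcal O(1/n)$.*

**Remark 3.6.** Theorem 3.7 of HPB gives $\widetilde{\mathcal O}(d/n)$ when both risks are PL. Its Theorem 3.9 reaches the rate above by adding a Bernstein condition, a bounded domain, $n\gtrsim L^2d/\mu^2$ and $T\asymp n^2$. Theorem 3.5 needs none of these, although its logarithmic factors are larger.

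Li et al. (2021) also treat the population PL condition alone, but with $n\gtrsim d$ and $T\asymp n^4$. Dimension-free bounds are known under an empirical PL condition (Lei & Ying, 2021; Nguyen-Cung & Nguyen, 2026), and through uniform stability for Lipschitz losses with $T\asymp n^2$ (Zhu et al., 2025). Dimension-free PL rates are classical when every step uses a fresh example (Karimi et al., 2016). In Theorem 3.5 with $T\asymp n$, a constant fraction of the steps reuse one.

## 4 Conclusions

We have determined, up to logarithms, how well SGDM with replacement finds stationary points of a smooth non-convex population risk. The price of reusing data is the term $\Psi$, which momentum cannot remove. Under a population PL condition, fast dimension-free rates hold within a fraction of one epoch. We have not determined the exact logarithmic factors, and our lower bound does not cover irregular or adaptive stepsizes.

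## References

Anonymous (HPB). High probability bounds for non-convex stochastic optimization with momentum. Manuscript under review.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361, 2022.

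H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023.

Y. Lei and K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. *IEEE TPAMI*, 2021.

Y. Lei, Z. Wang, and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.

S. Li and Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. *ICML*, 2022.

S. Li, P. Tang, and Y. Liu. Improved learning rates for stochastic optimization. arXiv:2107.08686, 2021 (revised version).

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. *ICML Workshop on Beyond First Order Methods in ML Systems*, 2020.

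L. Madden, E. Dall'Anese, and S. Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. *JMLR*, 2024.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

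Q. Tong, M. Ikeda, and R. Kawasumi. High-probability guarantees for SGD under β-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

B. Zhu, S. Li, M. Yi, and Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2025 version.

## A Summary of Results

Logarithmic factors are omitted. Every row concerns sampling with replacement.

| Reference | Conditions beyond smoothness and noise | Measure | Horizon | Rate |
|---|---|---|---|---|
| HPB, Thm. 3.3 | its Assumption 2.5 if $\theta>1/2$ | $\mathcal G_T$ | $n/d$ | $\sqrt{d/n}$ |
| Lei (2023), SGD | Lipschitz loss | squared expected gradient norm | $n^{2/3}$ | $n^{-1/3}$ |
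| **Theorem 3.1** | none | $\mathcal G_T$ | $\mathcal R^{-2}$ | at most $\mathcal R$ |
| **Theorem 3.3** | regular schedule | $\mathcal G_T$ | up to $\exp(n^{1/5})$ | at least $\mathcal R$ |
| HPB, Thm. 3.7 | as in row 1; $F$ and $F_S$ PL | excess risk | $n$ | $d/n$ |
| HPB, Thm. 3.9 | as in row 5; Bernstein; $n\gtrsim d$ | excess risk | $n^2$ | $F^*/n+n^{-2}$ |
| **Theorem 3.5** | $F$ PL | excess risk | $n$ | $F^*/n+n^{-2}$ |

## B Preliminaries

### B.1 Concentration Inequalities

**Lemma B.1** (Pinelis, 1994, Theorems 3.4 and 3.5). *Let $X_1,\dots,X_k$ be martingale differences in a Euclidean space, let $M^*=\max_j\|\sum_{i\le j}X_i\|$, and let $q>0$.*

*(a) If $\|X_i\|\le a_i$ for constants $a_i$, then $M^*\le(2q\sum_ia_i^2)^{1/2}$ with probability at least $1-2e^{-q}$.*

*(b) If $\|X_i\|\le a$ and $v>0$ is fixed, then with probability at least $1-4e^{-q}$, the inequality $\sum_i\mathbb E_{i-1}\|X_i\|^2\le v$ implies*

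$$M^*\le\sqrt{2vq}+aq\qquad\text{and}\qquad\sum_i\|X_i\|^2\le2v+2a^2q.$$

For (b), stop just before the predictable variance exceeds $v$. Then apply Pinelis's Bennett inequality to $X_i$ and to $\|X_i\|^2-\mathbb E_{i-1}\|X_i\|^2$.

**Lemma B.2** (a consequence of Maurer & Pontil, 2009, Theorem 4). *If $Y_1,\dots,Y_n\in[-G,G]$ are i.i.d. and $n\ge2$, then with probability at least $1-2e^{-q}$,*

$$\mathbb EY_1-\frac1n\sum_iY_i\le\max_{i,j}|Y_i-Y_j|\sqrt{q/n}+10Gq/n.$$

### B.2 Auxiliary Lemmas

Put $\sigma=2K\log^\theta(2n)=\mathcal O(\ell^\theta)$ and

$$\xi(\mathbf x;z)=\nabla f(\mathbf x;z)-\nabla F(\mathbf x),\qquad \zeta_t=\mathbf g_t-\nabla F_S(\mathbf x_t),\qquad \mathbf b_t=\nabla F_S(\mathbf x_t)-\nabla F(\mathbf x_t).$$

The map $\xi(\cdot;z)$ is $2L$-Lipschitz, and $n\mathbf b_t=\sum_i\xi(\mathbf x_t;z_i)$. Let $\mathcal X_\sigma$ be the deterministic set of points $\mathbf x$ at which $\|\xi(\mathbf x;z)\|\le\sigma$ for almost every $z$.

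**Lemma B.3.** *Under Assumption 2.2, the following hold almost surely for $t\le T$.*

*(a) $\|\nabla f(\mathbf x_t;z_i)-\nabla f(\mathbf x_t;z_{i'})\|\le\sigma$ for all $i,i'$. In particular, $\|\zeta_t\|\le\sigma$.*

*(b) If $t<n$, then $\|\xi(\mathbf x_t;z_i)\|\le\sigma$ for all $i$, and $\mathbf x_t\in\mathcal X_\sigma$.*

*Proof.* Each exponential in Assumption 2.2 is at most $2n$, which gives (a).

For (b), fix the index sequence. It has positive probability, so (a) holds for almost every $S$. At least two indices are undrawn before time $t$. Given $i$, choose an undrawn $i'\ne i$. Since $z_{i'}$ is independent of $(\mathbf x_t,z_i)$, integrating (a) over $z_{i'}$ gives the first claim by Jensen's inequality. Applying that claim to an undrawn $i$ gives the second by Fubini's theorem. ∎

We use the usual auxiliary sequence for heavy-ball methods (Yang et al., 2016). Let $\alpha_t=\eta_t/(1-\gamma)$ and $\tilde{\mathbf x}_t=\mathbf x_t-\frac\gamma{1-\gamma}\mathbf m_{t-1}$. With $\mathbf x_0=\mathbf 0$,

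$$\tilde{\mathbf x}_{t+1}=\tilde{\mathbf x}_t-\alpha_t\mathbf g_t,\qquad \mathbf x_t-\tilde{\mathbf x}_t=\sum_{r<t}\gamma^{t-r}\alpha_r\mathbf g_r,\qquad \mathbf x_t=\gamma\mathbf x_{t-1}+(1-\gamma)\tilde{\mathbf x}_t.\tag{1}$$

The next lemma is the known convergence bound for bounded noise (compare Li & Orabona, 2020). We include its short proof.

**Lemma B.4.** *In the setting of Theorem 3.1, there is a deterministic $R=\mathcal O(T^{1/4}\ell^{\theta+1/2})$ such that, with probability at least $1-\delta/2$,*

$$\sum_{t\le T}\alpha_t\|\nabla F_S(\mathbf x_t)\|^2=\mathcal O(\ell^{2\theta+1})\qquad\text{and}\qquad\max_{t\le T}\|\mathbf x_t\|\le R.$$

*Proof.* Write $\mathbf h_t=\nabla F_S(\mathbf x_t)$. By smoothness,

$$F_S(\tilde{\mathbf x}_{t+1})\le F_S(\tilde{\mathbf x}_t)-\alpha_t\langle\mathbf h_t,\mathbf g_t\rangle+L\alpha_t\|\mathbf x_t-\tilde{\mathbf x}_t\|\|\mathbf g_t\|+\tfrac L2\alpha_t^2\|\mathbf g_t\|^2.$$

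Sum over $t$, and bound the third term by (1) and Young's convolution inequality. Since $L\alpha_t/(1-\gamma)\le1/8$,

$$\sum_t\alpha_t\langle\mathbf h_t,\mathbf g_t\rangle\le\Delta+\frac L{1-\gamma}\sum_t\alpha_t^2\|\mathbf g_t\|^2\le\Delta+\frac14\sum_t\alpha_t\|\mathbf h_t\|^2+\frac{2L\sigma^2}{1-\gamma}\sum_t\alpha_t^2.$$

Given $S$, the $\zeta_t$ are martingale differences bounded by $\sigma$. Hoeffding's lemma with parameter $1/(2\alpha_1\sigma^2)$ and Markov's inequality give, with probability at least $1-\delta/4$,

$$-\sum_t\alpha_t\langle\mathbf h_t,\zeta_t\rangle\le\frac14\sum_t\alpha_t\|\mathbf h_t\|^2+2\alpha_1\sigma^2\log(4/\delta).$$

Adding these inequalities proves the first claim, because $\sum_t\alpha_t^2=\mathcal O(\log(eT))$.

By Cauchy–Schwarz and Lemma B.1(a), outside a further event of probability $\delta/4$,

$$\max_t\|\tilde{\mathbf x}_t\|\le\Big(\sum_t\alpha_t\sum_t\alpha_t\|\mathbf h_t\|^2\Big)^{1/2}+\mathcal O\big(\sigma\sqrt{\ell\log(eT)}\big)=\mathcal O(T^{1/4}\ell^{\theta+1/2}).$$

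By (1), each $\mathbf x_t$ is a convex combination of $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_t$. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 3.1

On the event of Lemma B.4, since $T\alpha_T\ge c\sqrt T$,

$$\mathcal G_T\le\mathcal O(\ell^{2\theta+1}T^{-1/2})+2\max_{t\le T}\|\mathbf b_t\|^2.$$

Also $1/n\le T^{-1/2}+\Psi$. It therefore suffices to show that $\max_t\|\mathbf b_t\|^2=\mathcal O(\ell^{2\theta+3}(1/n+\Psi))$ outside a further event of probability $\delta/2$.

**(1.) The case $T<n$, and part (2).** Here the conclusion of Lemma B.3(b) holds for all $t\le T$. In part (2) this is immediate from $K\le\sigma$.

Condition on the index sequence and fix $t$. Let $I=\{j_1,\dots,j_{t-1}\}$ and $m=|I|\le\min\{T,n\}$. The iterate $\mathbf x_t$ depends only on $(z_i)_{i\in I}$. Conditionally on these examples, Lemma B.1(a) gives, with probability at least $1-\delta/(4T)$,

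$$\Big\|\sum_{i\notin I}\xi(\mathbf x_t;z_i)\Big\|=\mathcal O(\sigma\sqrt{n\ell}).$$

The sum over $I$ has norm at most $\sigma m$. For a second bound, take a $(1/n)$-net of $\mathcal X_\sigma\cap\{\|\mathbf x\|\le R\}$ that lies in this set and has at most $(1+2nR)^d=e^{\mathcal O(d\ell)}$ points. Apply Lemma B.1(a) at each net point and use the Lipschitz property of $\xi$. With probability at least $1-\delta/(4T)$, every $\mathbf x$ in the set satisfies

$$\Big\|\sum_{i\in I}\xi(\mathbf x;z_i)\Big\|\le\mathcal O(\sigma\sqrt{md\ell})+2L.$$

The set contains $\mathbf x_t$. A union bound over $t$ now gives

$$\|\mathbf b_t\|^2=\mathcal O\Big(\ell^{2\theta+1}\,\frac{n+m\min\{m,d\}}{n^2}\Big)=\mathcal O\big(\ell^{2\theta+1}(1/n+\Psi)\big).$$

**(2.) The case $n\le T\le(n/d)^2$.** Here $\Psi=d/n$. On the ball of radius $R$, all sample gradients are bounded by $G=B+LR$. Apply Lemma B.2 to $\langle\mathbf a,\nabla f(\mathbf x;z_i)\rangle$, with $\mathbf x$ in a $(1/n)$-net of the ball and $\mathbf a$ in a $(1/2)$-net of the unit sphere. A union bound requires $q=\mathcal O(d\ell)$.

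At the net point nearest to $\mathbf x_t$, sample gradients differ by at most $\sigma+2L/n$, by Lemma B.3(a). Hence, for all $t\le T$,

$$\|\mathbf b_t\|^2=\mathcal O\Big(\ell^{2\theta+1}\frac dn+\frac{G^2d^2\ell^2}{n^2}\Big).$$

Since $G^2=\mathcal O(\sqrt T\ell^{2\theta+1})$ and $\sqrt T\le n/d$, this is $\mathcal O(\ell^{2\theta+3}d/n)$.

**(3.) The horizon.** Let $T=\lfloor\mathcal R^{-2}\rfloor$, so that $T^{-1/2}\le\sqrt2\,\mathcal R$. If $d\le\sqrt n$, then $\mathcal R=d/n$ and $T\le(n/d)^2$. Otherwise $T<n$. Finally,

$$\Psi\le\min\{d/n,\;Td/n^2,\;T^2/n^2\}.$$

Whichever of its three terms attains $\mathcal R$, the corresponding term here is at most $\mathcal R$. ∎

### C.2 Proof of Theorem 3.3

It suffices to give a problem for each of the two terms in the bound and keep the worse one. Below, $c,C$ are positive absolute constants. Every loss is multiplied by a small absolute constant $\lambda\le1$ that makes it standard, and it ignores any unused coordinates.

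We may assume that $T$ exceeds an absolute constant $T_0\ge1/\lambda$, chosen last. For smaller $T$, the loss $\lambda(1-\sin u)$ gives $\mathcal G_T\ge\lambda^2/T_0$ from the first iterate alone.

**(1.) Preparation.** Put

$$\eta=\eta_T,\qquad h=\min\{T,(1-\gamma)^{-1}\},\qquad\tau=\eta hT,\qquad H_i=1+\gamma+\dots+\gamma^{i-1}.$$

Regularity gives $\eta\le\eta_t\le4\eta$ for $t\ge T/2$. Unrolling the algorithm, and using $H_i\ge\frac12\min\{i,(1-\gamma)^{-1}\}$, we have

$$\mathbf x_{t+1}=-\sum_{i\le t}\eta_iH_{t-i+1}\mathbf g_i,\qquad\frac{ih}{2T}\le H_i\le h\quad(1\le i\le T).\tag{2}$$

Define $(\mathcal Da)_t=a_{t+1}-(1+\gamma)a_t+\gamma a_{t-1}$, so that $(\mathcal D\mathbf x)_t=-\eta_t\mathbf g_t$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[0.6,0.9]$ and equal to $1$ on $[0.65,0.85]$. Let $\varphi_t=\varphi(t/T)$. In $\sum_t\varphi_t(\mathcal Da)_t$, the coefficient of $a_t$ is

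$$(1-\gamma)(\varphi_{t-1}-\varphi_t)+\gamma(\varphi_{t-1}-2\varphi_t+\varphi_{t+1}),$$

whose absolute value is at most $C/(hT)=C\eta/\tau$. Thus, for any real sequence,

$$\Big|\sum_t\varphi_t(\mathcal Da)_t\Big|\le C\eta\sum_{t\le T}|a_t|\qquad\text{if }\tau\ge1.\tag{3}$$

The following claim turns a bias in the sample into a displacement of the iterate.

*Claim.* Let $\tau\ge1$, and let $\varepsilon_t\in\{\pm1\}$, $t\ge T/2$, be i.i.d. with mean $\bar\varepsilon$. Suppose that

$$|(\mathcal Dv)_t-\lambda\eta_t\varepsilon_t|\le2\lambda\eta_t|v_t|\qquad(T/2\le t\le T).\tag{4}$$

If $|\bar\varepsilon|\ge C_1T^{-1/2}$ for a large absolute constant $C_1$, then $\frac1T\sum_{t\le T}v_t^2\ge c\bar\varepsilon^2$ with probability at least $1/2$.

To see this, let $Z=\sum_t\varphi_t\eta_t\varepsilon_t$. By (3) and (4), $|Z|\le C\eta\sum_t|v_t|$. Moreover, $|\mathbb EZ|\ge|\bar\varepsilon|\eta T/6$ and $\operatorname{Var}Z\le16\eta^2T$. Chebyshev's inequality gives $|Z|\ge|\bar\varepsilon|\eta T/12$ with probability at least $1/2$. The claim follows by Cauchy–Schwarz.

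**(2.) Small steps.** Fix a smooth, compactly supported $U\ge0$ with $U'=-1$ on $[0,2]$. Let $\bar\tau=\max\{\tau,1\}$ and $f(u)=\lambda U(u/\sqrt{\bar\tau})$. By (2), regularity and induction, the iterates satisfy

$$0\le u_t\le2\sqrt{\bar\tau},\qquad u_{t+1}-u_t\ge\lambda\eta/\sqrt{\bar\tau}.\tag{5}$$

Hence $\mathcal G_T=\lambda^2/\bar\tau$. This gives the term $T^{-1/2}$ when $\tau\le\sqrt T$. It also gives the term $\min\{\Psi,(\log T)^{-2}\}$ when $\tau<C_0\log^2T$.

**(3.) Large steps.** Let $\tau>\sqrt T$. Take $f(v;z)=\frac\lambda2(v-z)^2$ with $z$ uniform on $\{\pm1\}$, so that $F'(v)=\lambda v$. The sample mean $\bar z$ satisfies $\bar z^2\le3/4$ with probability at least $1/3$, by Markov's inequality. Condition on such a sample.

Put $k_t=\lambda\eta_t$, $p_t=v_t-v_{t-1}$, $V_t=\operatorname{Var}v_t$ and $P_t=\operatorname{Var}p_t$. The update is

$$p_{t+1}=\gamma p_t-k_tv_t+k_tz_{j_t}.$$

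We have $2\operatorname{Cov}(v_t,p_t)=V_t-V_{t-1}+P_t$ and $2\operatorname{Cov}(v_t,p_{t+1})=V_{t+1}-V_t-P_{t+1}$. Taking the covariance of the update with $v_t$, and then its variance, gives

$$P_{t+1}+\gamma P_t=(\mathcal DV)_t+2k_tV_t,\tag{6}$$

$$\frac{k_t}4\le\frac{P_{t+1}-\gamma^2P_t}{k_t}+\gamma(V_t-V_{t-1}+P_t).\tag{7}$$

By (3) and (6), $\sum_t\varphi_tP_{t+1}\le C\eta\sum_{t\le T}V_t$.

Multiply (7) by $\omega_t=(1-20|t/T-3/4|)_+$ and sum. Since $k_{t-1}\ge k_t$, the coefficient of $P_t$ is at most

$$\frac{\omega_{t-1}-\gamma^2\omega_t}{k_t}+1\le\frac C{h\eta}+1,$$

and that coefficient vanishes unless $\varphi_{t-1}=1$. The coefficient of $V_t$ is at most $C/T\le C/h$. Therefore $cT\eta\le C(1/h+\eta)\sum_{t\le T}V_t$, and

$$\frac1T\sum_{t\le T}V_t\ge c\min\{\tau/T,1\}\ge cT^{-1/2}.$$

The vector $\mathbf v=(v_1,\dots,v_T)$ is an affine function of independent signs, each with variance at least $1/4$. Expanding its fourth moment gives $\mathbb E\|\mathbf v\|^4\le C(\mathbb E\|\mathbf v\|^2)^2$. The Paley–Zygmund inequality then gives $\mathcal G_T\ge cT^{-1/2}$ with probability at least $c$.

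This settles the term $T^{-1/2}$. It remains to prove $\mathcal G_T\ge c\Psi$ when

$$\tau\ge C_0\log^2T\qquad\text{and}\qquad\Psi\ge T^{-1/2}.$$

Since $\tau\ge T\eta_T$, this also proves the second assertion of the theorem. In this range, any bias $|\bar\varepsilon|\ge c\sqrt\Psi$ exceeds $C_1T^{-1/2}$ once $T_0$ is large.

If $d\le4$, the quadratic problem above suffices. Indeed $\Psi\le4/n$, condition (4) holds with $\varepsilon_t=z_{j_t}$, and $|\bar z|\ge c/\sqrt n$ with probability at least $c$. Apply the Claim conditionally on $S$. From now on, let $d\ge5$.

**(4.) A smooth loss that memorizes.** Put

$$m=\min\{\lfloor T/4\rfloor,n\},\qquad k=\min\{\lfloor(d-3)/2\rfloor,m\},\qquad\rho=T^{-3}.$$

Then $mk/n^2\ge c\Psi$. Let $z$ be uniform on the $2k$ signed standard basis vectors of $\mathbb R^k$. For $N\in\mathbb Z^k$, let $\mathbf s(N)\in\{\pm1\}^k$ be its sign vector, with $\operatorname{sign}0=1$.

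By a volume comparison, a maximal $(1/2)$-separated subset of the unit ball of $\mathbb R^k$ has at least $2^k$ points. Lifting it to the upper hemisphere gives unit vectors $\mathbf c_{\mathbf s}\in\mathbb R^{k+1}$, indexed by $\mathbf s\in\{\pm1\}^k$, at mutual distance at least $1/2$.

Fix three smooth functions:

- a radial bump $\psi$, with the same profile in every dimension, equal to $1$ within radius $1/8$ and to $0$ beyond radius $1/5$;
- a non-decreasing $W$ on $[0,\infty)$, equal to $r^2$ on $[0,3]$ and constant on $[4,\infty)$;
- a gate $\chi$, equal to $0$ on $[0,1]$ and to $1$ on $[3,\infty)$, with $0\le\chi'\le1$.

Let $u_t$ be the deterministic trajectory of part (2.). Since $\eta\ge\tau/T^2$ and $T\ge1/\lambda$, we have $\lambda\eta\ge\rho$, and (5) gives $u_{t+1}-u_t\ge\rho$. Define

$$\beta_t(u)=\psi\Big(\frac{u-u_t}\rho\Big),\qquad a_t=\frac{\rho^3}{\eta_tH_{m-t+1}}\le\rho^2\quad(t\le m).$$

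For $\mathbf x=(u,\mathbf y,\mathbf w,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^{k+1}\times\mathbb R$, set

$$\begin{aligned}
\frac{f(\mathbf x;z)}\lambda={}&C_2+U(u/\sqrt\tau)&&\text{(clock)}\\
&-\sum_{t=1}^ma_t\beta_t(u)\,\psi(\mathbf y)\langle\mathbf y,z\rangle&&\text{(record)}\\
&-\rho^8\beta_{m+1}(u)\,\psi(\mathbf w)\sum_{N\in\mathbb Z^k}\psi\Big(\frac{\mathbf y-\lambda\rho^3N}{\rho^4}\Big)\langle\mathbf c_{\mathbf s(N)},\mathbf w\rangle&&\text{(seed)}\\
&-W(\|\mathbf w\|)&&\text{(amplify)}\\
&+\frac{v^2}2-\chi(\|\mathbf w\|)\sin v\sum_{\mathbf s}\psi\Big(\frac{\mathbf w}{\|\mathbf w\|}-\mathbf c_{\mathbf s}\Big)\langle\mathbf s,z\rangle.&&\text{(bias)}
\end{aligned}$$

The last product is read as zero for $\|\mathbf w\|\le1$.

Within each sum the supports are disjoint. For the seed, this uses $\lambda\rho^3\ge\rho^4$. The amplitudes $a_t\le\rho^2$ and $\rho^8$ compensate for two derivatives at the scales $\rho$ and $\rho^4$, and $|\langle\mathbf s,z\rangle|=1$. So every term except $v^2/2$ has its value, gradient norm and Hessian operator norm bounded by an absolute constant that does not depend on $\lambda$. Choosing $C_2$ large and then $\lambda$ small makes the problem standard. Since $\mathbb Ez=\mathbf 0$,

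$$\partial_vF(\mathbf x)=\lambda v.\tag{8}$$

**(5.) The trajectory.** Every $\beta_t$ is locally constant at each of $u_1,\dots,u_T$. By induction, the $u$-coordinate follows exactly this sequence, whatever the data.

*Recording.* At a time $t\le m$, we have $\mathbf w_t=\mathbf 0$ and $\|\mathbf y_t\|\le\rho^3T<1/8$. The $\mathbf w$-gradient vanishes and the $\mathbf y$-gradient is $-\lambda a_tz_{j_t}$. These facts follow by induction from (2), which also gives

$$\mathbf y_{m+1}=\lambda\rho^3N,\qquad N=\sum_{t\le m}z_{j_t}.$$

*Seeding.* Write $\mathbf s=\mathbf s(N)$. At time $m+1$ the $\mathbf w$-gradient is $-\lambda\rho^8\mathbf c_{\mathbf s}$. Hence $\mathbf w_{m+2}=r_{m+2}\mathbf c_{\mathbf s}$ with $r_{m+2}\ge\rho^9$. The record and seed terms are inactive from then on.

*Amplification.* At a point $\mathbf w=r\mathbf c_{\mathbf s}$ with $r>0$, the sum in the bias term is locally constant. The negative $\mathbf w$-gradient is therefore

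$$\lambda\big(W'(r)+\chi'(r)\sin v\,\langle\mathbf s,z\rangle\big)\mathbf c_{\mathbf s}.$$

Its coefficient is always non-negative, and it is at least $\lambda r$ when $r\le3$. So $\mathbf w_t=r_t\mathbf c_{\mathbf s}$ with $r_t$ non-decreasing.

Let $q=\lceil2T/\sqrt{\lambda\tau}\rceil$. If $t\ge m+2$, $t+q\le T$ and $r_{t+q}<3$, then (2) gives

$$r_{t+q}\ge r_t+\lambda\eta r_t\sum_{i=1}^qH_i\ge r_t\Big(1+\frac{\lambda\tau q^2}{4T^2}\Big)\ge2r_t.$$

At most $C\log T$ doublings lead from $\rho^9$ to $3$. For large $C_0$ and $T_0$, they take at most $T/8$ steps. Hence $r_t\ge3$ for all $t\ge T/2$.

*Bias.* For $t\ge T/2$ we obtain

$$(\mathcal Dv)_t=-\lambda\eta_t(v_t-\varepsilon_t\cos v_t),\qquad\varepsilon_t=\langle\mathbf s,z_{j_t}\rangle.$$

This implies (4), since $|1-\cos v|\le|v|$. Given $S$ and $j_1,\dots,j_m$, these $\varepsilon_t$ are i.i.d. signs with mean

$$\bar\varepsilon=\frac1n\sum_{i=1}^n\langle\mathbf s,z_i\rangle.$$

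**(6.) The size of the bias.** We show that $\bar\varepsilon\ge c\sqrt{mk}/n$ with probability at least $c$.

Let $\nu_i$ count the occurrences of $i$ among $j_1,\dots,j_m$, so that $N=\sum_i\nu_iz_i$. Each $\nu_i$ is binomial with mean $m/n\le1$, so $\mathbb E\sum_i\nu_i^4\le15m$. Also $(\sum_i\nu_i^2)^2\le m\sum_i\nu_i^4$. Each coordinate of $N$ therefore satisfies

$$\mathbb EN_j^2\ge\frac mk,\qquad\mathbb EN_j^4\le\frac{15m}k+\frac{45m^2}{k^2}\le\frac{60m^2}{k^2}.$$

Hölder's inequality gives $\mathbb E\|N\|_1\ge\sqrt{mk/60}$.

Put $J_i=\mathbb E[\langle\mathbf s,z_i\rangle\mid\nu]$. Then $J_i\ge0$, because $z_i$ is symmetric and the sign function is monotone. Also $J_i=0$ when $\nu_i=0$. Given $\nu$, the random vectors $z_i$ are orthonormal in $L^2$, so Bessel's inequality gives $\sum_iJ_i^2\le k$. By Hölder's inequality again,

$$\sqrt{mk/60}\le\mathbb E\sum_i\nu_iJ_i\le\Big(\mathbb E\sum_iJ_i\Big)^{1/2}\Big(\mathbb E\sum_i\nu_i^4\Big)^{1/4}\Big(\mathbb E\sum_iJ_i^2\Big)^{1/4}.$$

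Hence $X=\sum_{i:\nu_i>0}\langle\mathbf s,z_i\rangle$ satisfies $\mathbb EX\ge c\sqrt{mk}$. Since $\|\mathbf s\|^2=k$, we also have $\mathbb EX^2\le mk$. By Cauchy–Schwarz,

$$\mathbb P(X\ge\mathbb EX/2)\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge c.$$

Given $\nu$ and the drawn examples, the remainder $n\bar\varepsilon-X$ is symmetric, so it is non-negative with probability at least $1/2$. Thus $\bar\varepsilon\ge c\sqrt\Psi$ with probability at least $c$. The Claim and (8) give $\mathcal G_T\ge c\Psi$ with probability at least $c$.

**(7.) The best horizon.** If $T\ge n$, then $\Psi=\min\{d/n,1\}\ge\mathcal R$. If $T<n$, then $\Psi$ equals $Td/n^2$ or $T^2/n^2$, and weighted geometric means give

$$T^{-1/2}+Td/n^2\ge(d/n^2)^{1/3},\qquad T^{-1/2}+T^2/n^2\ge n^{-2/5}.$$

So $T^{-1/2}+\Psi\ge\mathcal R$ in all cases. Finally, $(\log T)^{-2}\ge n^{-2/5}\ge\mathcal R$ when $T\le\exp(n^{1/5})$. ∎

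### C.3 Proof of Theorem 3.5

Write $\bar t=t+t_0$, so that $\alpha_t=1/(\mu(1-\gamma)\bar t)$. We use the standard fact that a non-negative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$. In particular, $D=\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz and $\|\nabla F\|\le\sqrt{2L}\,D$. Also $D(\mathbf 0)^2\le B^2/(4\mu)$.

**(1.) First visits.** Let $s_i$ be the first time at which index $i$ is drawn, with $s_i=\infty$ if there is none. For $t\le T$, define

$$X_{t,i}=\xi(\mathbf x_{s_i\wedge t};z_i),\qquad M_t=\frac1n\sum_iX_{t,i}.$$

Condition on the index sequence and order the examples by $s_i$. The point $\mathbf x_{s_i\wedge t}$ depends only on examples that precede $z_i$. So, for fixed $t$, the $X_{t,i}$ are martingale differences. They are bounded by $\sigma$, by Lemma B.3(b), and their conditional second moments are at most $2LF(\mathbf x_{s_i\wedge t})$.

The finite $s_i$ are distinct and $\xi$ is $2L$-Lipschitz. Therefore

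$$\|\mathbf b_t\|\le\|M_t\|+\frac{2L}n\sum_{s<t}\|\mathbf x_t-\mathbf x_s\|,\tag{9}$$

$$\mathbb E_{j_t}\|\zeta_t\|^2\le\frac1n\sum_i\|\xi(\mathbf x_t;z_i)\|^2\le\frac2n\sum_i\|X_{t,i}\|^2+\frac{8L^2}n\sum_{s<t}\|\mathbf x_t-\mathbf x_s\|^2.\tag{10}$$

**(2.) A deterministic estimate.** Let $Q_t=\sum_{r=t}^T\alpha_r\zeta_r$, with $Q_{T+1}=\mathbf 0$. Consider a profile

$$\rho_t=\frac A{\sqrt{\bar t}}+\frac{A'}{\bar t},\qquad A'\ge\sigma+(1+t_0)D(\mathbf 0),\qquad A\ge\frac{A'\log n}{\sqrt n}.$$

We claim that if $\|M_t\|\le\rho_t$ and $\|Q_t\|\le\rho_t$ for all $t\le T$, then

$$D(\mathbf x_t)\le C\rho_t\quad\text{and}\quad\|\mathbf x_t-\mathbf x_s\|\le C\rho_s\qquad(s\le t\le T+1).\tag{11}$$

In this part, $C$ depends only on $L,\mu,\gamma$, and not on $t_0$ or $c_1$.

Following the perturbed-state method (Kushner & Yin, 2003), put $\mathbf w_t=\tilde{\mathbf x}_t-Q_t$. By (1),

$$\mathbf w_{t+1}=\mathbf w_t-\alpha_t(\nabla F(\mathbf x_t)+\mathbf b_t).\tag{12}$$

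Define the finite quantity

$$\Lambda=1+\max_{t\le T}\frac{\|\mathbf b_t\|}{\rho_t}+\max_{t\le T+1}\frac{\|\mathbf x_t-\mathbf w_t\|}{\rho_t}.$$

Take $t_0$ large enough that $\alpha_tL\le1/2$. An exact gradient step of size $\alpha_t$ then multiplies $F-F^*$ by at most $1-3\mu\alpha_t\le1-3/\bar t$. The step (12) differs from the exact step at $\mathbf w_t$ by at most $C\Lambda\rho_t/\bar t$. Hence

$$D(\mathbf w_{t+1})\le\Big(1-\frac3{2\bar t}\Big)D(\mathbf w_t)+\frac{C\Lambda\rho_t}{\bar t}.$$

Since $D(\mathbf w_1)\le C\rho_1$ and $\rho_{t+1}\ge(1-1/\bar t)\rho_t$, induction gives $D(\mathbf w_t)\le C\Lambda\rho_t$. It follows that

$$D(\mathbf x_t)\le C\Lambda\rho_t,\qquad\|\nabla F(\mathbf x_t)+\mathbf b_t\|\le C\Lambda\rho_t.$$

Summing (12) and using $\sum_{r\ge s}\rho_r/\bar r\le C\rho_s$, we also get $\|\mathbf x_t-\mathbf x_s\|\le C\Lambda\rho_s$.

It remains to bound $\Lambda$. For $r<t$, we have $\rho_r/\rho_t\le\bar t/\bar r\le1+t-r$. By (1),

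$$\|\mathbf x_t-\mathbf w_t\|\le\rho_t+\sum_{r<t}\gamma^{t-r}\alpha_r(\sigma+C\Lambda\rho_r)\le C\Big(1+\frac\Lambda{t_0}\Big)\rho_t.$$

Since $\bar t\le c_1n$, the condition on $A$ gives

$$\frac1n\sum_{s<t}\rho_s\le\frac{2A\sqrt{\bar t}+A'\log n}n\le3\sqrt{c_1}\,\rho_t.$$

So (9) yields $\|\mathbf b_t\|\le(1+C\sqrt{c_1}\Lambda)\rho_t$. Altogether,

$$\Lambda\le C+C\big(1/t_0+\sqrt{c_1}\big)\Lambda.$$

Choose $t_0$ large and $c_1$ small, so that the last coefficient is at most $1/2$. Then $\Lambda\le C$, which proves (11).

**(3.) A first application.** Apply Lemma B.1(a) to $M_t$ conditionally on the indices, and to $Q_t$ conditionally on $S$. With probability at least $1-\delta/2$, both are $\mathcal O(\sigma\sqrt{\ell/\bar t})$ for all $t\le T$. Use (11) with $A=A'$ equal to a large multiple of $\ell^{\theta+1/2}$. This gives, for $s\le t\le T+1$,

$$F(\mathbf x_t)-F^*=\mathcal O(\ell^{2\theta+1}/\bar t),\qquad\|\mathbf x_t-\mathbf x_s\|^2=\mathcal O(\ell^{2\theta+1}/\bar s).\tag{13}$$

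**(4.) A second application.** The bounds (13) show that the variances are small. Put $v_t=F^*+\ell^{2\theta+2}/\bar t$. All uses of Lemma B.1(b) below have deterministic variance thresholds and $q=\mathcal O(\ell)$, with total failure probability at most $\delta/2$.

On the event (13), the conditional second moments of $(X_{t,i})_i$ sum to at most

$$2L\sum_iF(\mathbf x_{s_i\wedge t})=\mathcal O\Big(nF^*+\ell^{2\theta+1}\big(\log n+n/\bar t\big)\Big)=\mathcal O(nv_t).$$

Lemma B.1(b) therefore gives, for all $t\le T$,

$$\|M_t\|=\mathcal O\big(\sqrt{v_t\ell/n}+\sigma\ell/n\big),\qquad\frac1n\sum_i\|X_{t,i}\|^2=\mathcal O(v_t).$$

By (10) and (13), $\mathbb E_{j_t}\|\zeta_t\|^2=\mathcal O(v_t)$. So $Q_t$ has predictable variance $\mathcal O(v_t/\bar t)$ and increments $\mathcal O(\sigma/\bar t)$. One more use of Lemma B.1(b) gives

$$\|M_t\|+\|Q_t\|=\mathcal O\Big(\sqrt{F^*\ell/\bar t}+\ell^{\theta+3/2}/\bar t\Big).$$

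Apply (11) with $A'=C'\ell^{\theta+3/2}$ and $A=C'\sqrt{F^*\ell}+A'\log n/\sqrt n$, for a sufficiently large constant $C'$. Since $T\le n$,

$$F(\mathbf x_{T+1})-F^*=\mathcal O(\rho_{T+1}^2)=\mathcal O\Big(\frac{F^*\ell}T+\frac{\ell^{2\theta+5}}{T^2}\Big).\qquad∎$$
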